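# Feedback Squares the Minimax Cost of Genetic Linkage in Sparse Regulatory Network Reconstruction

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

**Motivation:** Logsdon and Mezey (2010) showed that one known *cis*-eQTL per gene determines a linear regulatory network, even one with feedback. They assume independent perturbations. In an experimental cross with many genes, however, neighboring loci often have identical genotypes in every sampled individual.

**Results:** We quantify the resulting loss. We consider well-conditioned linear Gaussian networks of bounded degree, with effects bounded above and away from zero. The $p$ genes are placed at random on $L$ chromosomes of one Morgan each, and $n\ge C\log p$ individuals are densely genotyped. Put $N=nL$. For $N\le p/\log p$, the minimax expected number of wrong edges has order $p/N$ for acyclic networks and $\min\{p,(p/N)^2\}$ for cyclic networks. If the errors may be correlated, it has order $p$ even for acyclic networks. The rates are attained in polynomial time.

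## 1 INTRODUCTION

Expression quantitative trait loci (eQTL) act as natural perturbations of a gene network. Logsdon and Mezey (2010) proved that when every gene has its own *cis*-eQTL, the directed network can be read from the precision matrix between genes and loci. They identify independent, detectable *cis* effects as perhaps their most restrictive assumption, and they select physically distant genes in their data analysis. A genome of fixed map length holds only a few such genes, so a genome-wide analysis must deal with linkage.

Later methods estimate much larger cyclic systems (Cai *et al.*, 2013; Chen *et al.*, 2018). The guarantees of Chen *et al.* require eigenvalue conditions on the design, and identical genotype columns are an obstacle to such conditions. Ludl and Michoel (2021) found empirically that linkage causes false edges in instrumental variable analyses of a yeast cross. For a single trait, dense markers locate a locus to a precision of order $1/n$ (Kong and Wright, 1994; Dupuis and Siegmund, 1999). We know of no earlier minimax rates for directed networks under linkage.

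An interval of length $1/n$ contains about $p/N$ genes, so mapping alone cannot name a regulator until $N$ is of order $p$. We show that uncorrelated errors allow much more. In an acyclic network, co-expression supplies a short list of candidates. Feedback can hide an edge from co-expression, but the two genes must then share signals at *two* loci. A chance match at two loci is rare, and this lowers the requirement from $p$ to $\sqrt p$. An example built from negative feedback loops shows that it cannot be lowered further.

Two ingredients have close relatives elsewhere. The two-locus observation adapts the fact that orthogonal vectors cannot overlap in exactly one coordinate (Beasley *et al.*, 1993). The resulting error count resembles that of geometric planted matching in two dimensions (Kunisky and Niles-Weed, 2022).

## 2 THE NETWORK MODEL IN A CROSS

We consider a backcross or haploid cross with $L$ independent chromosomes, each a copy of $[0,1]$. On each chromosome, the genotype $x(t)\in\{-1,1\}$ starts from a fair sign and switches at the points of a rate one Poisson process. A sample of $n$ independent individuals thus carries $N=nL$ crossovers on average. Points on different chromosomes are at infinite distance.

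The *cis*-eQTL of gene $j$ lies at $t_j$. The positions are independent and uniform on the genome, and they do not depend on the network. With $x_j=x(t_j)$, the row vector of expression levels satisfies

$$\mathbf y\Lambda=\mathbf xB+\mathbf e,\qquad \mathbf e\sim\mathcal N(0,R). \tag{1}$$

Here $\Lambda$ has unit diagonal, $B$ is diagonal, and $\mathbf e$ is independent of the genotype. For $i\ne j$, there is an edge $i\to j$ when $\Lambda_{ij}\neq0$. We observe the positions, the genotype functions and the expression levels.

Fix $d\ge1$ and $\kappa\ge2$. We assume that:

1. Each gene has at most $d$ parents and at most $d$ children.
2. The nonzero entries of $\Lambda$, the diagonal entries of $B$ and the eigenvalues of $R$ have absolute values in $[1/\kappa,\kappa]$.
3. $\Lambda$ is invertible, and the absolute row and column sums of $\Lambda^{-1}$ are at most $\kappa$.

Let $\mathcal C$ be the class of these models with $R$ diagonal, and let $\mathcal A$ be its acyclic subclass. Let $\mathcal H$ be the class of acyclic models in which $R$ need not be diagonal, as with hidden confounders. The letters $c,C,C_0,C_1$ denote positive constants depending only on $d$ and $\kappa$, unless stated otherwise. The values of $c$ and $C$ may change between occurrences.

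For a model in $\mathcal C$, write $\mathbf y=\mathbf x\Pi+\boldsymbol\varepsilon$, where $\Pi=B\Lambda^{-1}$. Let $V$ be the covariance of $\boldsymbol\varepsilon$, and put

$$\Theta=V^{-1}=\Lambda R^{-1}\Lambda^T,\qquad H=\Lambda R^{-1}B.$$

These are the matrices $\Sigma_{yy}$ and $\Sigma_{yx}$ of Logsdon and Mezey. Let $A_i$ consist of $i$ and its children. Since $\Pi\Theta=H^T$,

$$(\mathbf y\Theta)_i=\sum_{j\in A_i}H_{ij}x_j+(\boldsymbol\varepsilon\Theta)_i,\qquad |H_{ij}|\ge\gamma:=\kappa^{-3}\ \text{ for } j\in A_i. \tag{2}$$

The absolute column sums of $\Pi$, $V$ and $\Theta$ are at most $K:=(d+1)^2\kappa^3$. In particular, the eigenvalues of $V$ are at least $1/K$. Each column of $\Theta$ has at most $(d+1)^2$ nonzero entries.

## 3 RISK AND RESOLUTION

**Definition of risk:** For a class $\mathcal M$, let

$$\mathrm{Err}(\mathcal M)=\inf_{\widehat E}\ \sup_{\mathcal M}\ \mathbb E\,|\widehat E\,\triangle\,E|,$$

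where $E$ is the set of directed edges and $\widehat E$ is any estimator. The expectation is over positions, genotypes and errors.

**Theorem 1:** There is a constant $C_0$ such that, whenever $p\ge4$, $n\ge C_0\log p$ and $N\le p$,

$$c\,\frac pN\le \mathrm{Err}(\mathcal A)\le C\,\frac pN,$$

$$c\min\Big\{p,\frac{p^2}{N^2}\Big\}\le \mathrm{Err}(\mathcal C)\le C\min\Big\{p,\ \frac{p^2}{N^2}+\frac{p\log p}N\Big\},$$

$$c\,p\le \mathrm{Err}(\mathcal H)\le dp.$$

The bounds for $\mathcal C$ match up to constants when $N\le p/\log p$. All upper bounds are attained in polynomial time.

Within the range of the theorem, a vanishing number of errors per gene is attainable for $\mathcal A$ with $O(\log p)$ individuals. For $\mathcal C$ it is attainable if and only if $N/\sqrt p\to\infty$. For $\mathcal H$ it is unattainable.

The lower bounds follow from Theorem 2. The upper bounds follow from Theorems 4 and 5, together with the fact that the empty graph makes at most $dp$ errors.

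## 4 INDISTINGUISHABLE PERTURBATIONS

We prove two theorems in this section. Theorem 2 gives the three lower bounds, using networks whose components have at most two genes. Its cyclic example relies on an exact cancellation. Theorem 3 shows that part of the cost of feedback remains when the effects are drawn from a continuous distribution.

**Theorem 2:** For all $n,L\ge1$ and $p\ge4$, with $q=\lfloor p/2\rfloor$,

$$\mathrm{Err}(\mathcal A)\ge\frac q{eN},\qquad
\mathrm{Err}(\mathcal C)\ge\frac{2q}{e^2}\Big[1-(1-N^{-2})^{q-1}\Big],$$

$$\mathrm{Err}(\mathcal H)\ge\frac qe\Big[1-(1-N^{-1})^{q-1}\Big].$$

**Proof:** Cut the genome into $N$ bins of length $1/n$. Call a bin *intact* if no sampled individual has a crossover in it. Bins are intact with probability $1/e$, independently of each other and of the positions. Loci in the same intact bin have identical genotypes throughout the sample.

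We bound the risk below by its average under a prior that is independent of the positions. Revealing extra information can only reduce the optimal average risk. An edge with conditional probability $a\le1/2$ contributes at least $a$ to the expected error. If $p$ is odd, one gene is left isolated.

*Acyclic networks.* Fix $q$ disjoint pairs of genes and orient each by an independent fair coin. For $i\to j$, take

$$y_i=x_i+e_i,\qquad y_j=\tfrac12y_i+\tfrac12x_j+e_j,\qquad R_{ii}=1,\quad R_{jj}=\tfrac34.$$

If $x_i=x_j=x$, both genes have conditional mean $x$ and variance $1$, and their covariance is $1/2$. This law is symmetric in $i$ and $j$. The two loci share an intact bin with probability $1/(eN)$. The orientation is then still a fair coin given the data, which costs one expected error.

*Cyclic networks.* Fix two groups of $q$ genes and match them uniformly at random. For partners $i$ in the first group and $j$ in the second, take unit error variances and

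$$y_i=-\tfrac12y_j+x_i+e_i,\qquad y_j=\tfrac12y_i+x_j+e_j. \tag{3}$$

Solving these equations gives

$$y_i=\tfrac45x_i-\tfrac25x_j+\varepsilon_i,\qquad y_j=\tfrac25x_i+\tfrac45x_j+\varepsilon_j.$$

The residuals $\varepsilon_i=\frac45(e_i-\frac12e_j)$ and $\varepsilon_j=\frac45(e_j+\frac12e_i)$ are independent. The likelihood therefore factors over genes, and it depends on a gene's partner only through the partner's genotypes.

Define the *type* of a loop as the ordered pair of bins containing its loci. For each gene, reveal the type of its loop. Suppose a type has intact bins and contains $r\ge2$ loops. The matching within that type is then conditionally uniform. Each of its $2r^2$ possible edges has probability $1/r$, so the expected error is at least two per loop.

A given loop has intact bins with probability at least $e^{-2}$. Given its bins and the crossovers, another loop has the same type with probability $1-(1-N^{-2})^{q-1}$. Summing over loops gives the bound.

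*Correlated errors.* Use a random matching again, with

$$y_i=x_i+\varepsilon_i,\qquad y_j=\tfrac12x_i+x_j+\varepsilon_j$$

and independent standard normal residuals. This is the edge $i\to j$ with coefficient $1/2$ and errors $e_i=\varepsilon_i$, $e_j=\varepsilon_j-\varepsilon_i/2$. Their covariance has eigenvalues $(9\pm\sqrt{17})/8$, which lie in $[1/2,2]$. Now let the type of a pair be the bin of $t_i$ alone. The preceding argument gives one expected error for each pair that shares an intact type with another pair. ∎

Since $1-(1-a)^k\ge(1-1/e)\min\{1,ka\}$, the lower bounds in Theorem 1 follow.

**Theorem 3:** In the cyclic example, draw the six parameters of each loop (two regulatory effects, two *cis* effects and two error variances) from a fixed distribution, independently across loops. Suppose its density is bounded away from zero near the parameters of Equation (3). Then every estimator makes at least

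$$c\,\frac p{\sqrt n}\,\min\Big\{1,\frac p{nN^2}\Big\}$$

expected errors, where $c>0$ depends on the distribution.

**Proof:** Write a loop as

$$y_i=\alpha x_i+\alpha'x_j+\varepsilon_i,\qquad y_j=\beta'x_i+\beta x_j+\varepsilon_j,$$

with residual variances $v,v'$ and covariance $\varrho$. The matrix $\Pi\Theta\Pi^T=BR^{-1}B$ is diagonal exactly when $R$ is. Near Equation (3), this condition reads

$$\varrho=\frac{vv'(f-f')}{\alpha\beta+\alpha'\beta'},\qquad f=\frac{\alpha\alpha'}v,\quad f'=-\frac{\beta\beta'}{v'}. \tag{4}$$

At Equation (3) we have $f=f'=-2/5$, and the denominator is $12/25$.

The identities $\Pi^{-1}=\Lambda B^{-1}$ and $R=\Lambda^TV\Lambda$ recover the original parameters smoothly. Hence the triples $(f,\alpha,v)$ and $(f',\beta,v')$ together form smooth local coordinates. We attach the first triple to gene $i$ and the second to gene $j$. In these coordinates, the prior dominates a positive multiple of the uniform law on a cube of small fixed side $\delta$, centered at the loop of Equation (3).

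Split the common range of $f$ and $f'$ into $\ell=\lceil\sqrt n\rceil$ equal parts. We can generate each loop by first drawing a label in $\{0,\dots,\ell\}$, where each nonzero label has probability $c/\ell^2$. Given a label $k\ge1$, the two triples are independent and uniform, subject to $f$ and $f'$ lying in part $k$. Label $0$ carries the rest of the prior. By Equation (4), any pairing of triples with the same nonzero label has $|\varrho|\le C\delta/\sqrt n$.

Include the label in the type. Within each type that has a nonzero label and intact bins, group the loops at random into as many disjoint couples as possible. Reveal all triples, all loops outside the couples, and the four genes of each couple.

The two possible matchings in a couple are equally likely, independently across couples. They give the same means and variances, and their covariances differ by $O(\delta/\sqrt n)$. Their Kullback–Leibler divergence over $n$ individuals is therefore $O(\delta^2)$. For small $\delta$, Pinsker's inequality shows that each couple causes at least a constant expected error.

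A loop has a nonzero label and intact bins with probability at least $c/\ell$. It then shares its type with another loop with probability at least $c\min\{1,p/(\ell^2N^2)\}$. The number of couples is at least one third of the number of such loops. ∎

When $nN^2\le p$, this lower bound has order $p/\sqrt n$, compared with the worst-case acyclic rate $p/(nL)$.

## 5 THE RECONSTRUCTION ALGORITHM

By Equation (2), mapping the trait $(\mathbf y\Theta)_i$ gives the approximate positions of the children of $i$. The following lemma supplies the information needed to name them. Put $\tau=1/(dK\kappa^2)$.

**Lemma 1:** Let $i\to j$ be an edge of a model in $\mathcal C$.

(a) Either $|\Theta_{ij}|\ge\kappa^{-2}$, or $A_i\cap A_j$ contains a gene other than $j$.

(b) If the model is acyclic, then $i$ and $j$ are within distance $d$ in the graph that joins $a$ and $b$ when $|V_{ab}|\ge\tau$.

**Proof:** We have $\Theta_{ij}=\sum_{k\in A_i\cap A_j}\Lambda_{ik}\Lambda_{jk}/R_{kk}$. The term with $k=j$ has absolute value at least $\kappa^{-2}$, which proves (a).

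For (b), let $F$ consist of $j$ and its parents. Let $S$ be the set of genes in $F$ that are not connected to $j$ within $F$ in the stated graph. By acyclicity, $e_j=\sum_{b\in F}\varepsilon_b\Lambda_{bj}$ is independent of $\varepsilon_a$ for every parent $a$ of $j$. Hence

$$V_{SS}\Lambda_{Sj}=-V_{S,F\setminus S}\,\Lambda_{F\setminus S,j}.$$

If $S$ is nonempty, the left side has Euclidean norm at least $\sqrt{|S|}/(K\kappa)$. The right side has norm less than $\sqrt{|S|}\,d\kappa\tau$, which is the same number. So $S$ is empty, and $|F|\le d+1$ gives the claim. ∎

The algorithm has three steps. It uses the constants

$$\omega=\frac\gamma{12},\qquad \eta=\min\Big\{\frac\tau3,\frac\omega K\Big\},\qquad \zeta=\frac\eta{4K^3},\qquad M=\Big\lceil\frac{8K^2}\zeta\Big\rceil.$$

**Step 1: Estimation of co-expression:** Use the first half of the sample. Let $\mathbf m$ be the genotypes at $M$ equally spaced markers on each chromosome. Regress each $y_i$ on $\mathbf m$ by least squares, with the coefficient vector constrained to have $\ell_1$ norm at most $K$. Let $\widehat V$ be the empirical second moment matrix of the residuals. As in Cai *et al.* (2011), let $\hat\theta_i$ minimize $\|\theta\|_1$ subject to

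$$\|\widehat V\theta-\mathbf 1_i\|_\infty\le K\zeta,$$

where $\mathbf 1_i$ is the $i$th unit vector. If one of these programs is infeasible, return the empty graph.

**Step 2: Construction of linkage profiles:** Use the second half of the sample and treat each chromosome in turn. Keep the individuals with at most one crossover on that chromosome. If there is one, let $U$ be its position. If there is none, draw $U$ uniformly from $[-\frac12,0)\cup(1,\frac32]$. In both cases the genotype on the chromosome is

$$x(t)=\sigma\,\mathrm{sign}(U-t)$$

for an observed sign $\sigma$. The *profile* of gene $i$ consists of the pairs $(U,Z)$ with $Z=\sigma\,\mathbf y\hat\theta_i$. Its *mean* on an interval is the average of the values $Z$ whose $U$ lies there, or zero if there are none.

**Step 3: Assignment of children:** This step has two versions.

*Acyclic version.* Let $\widehat D_i$ be the set of genes within distance $d$ of $i$ in the graph $\{|\widehat V_{ab}|\ge2\tau/3\}$. Their loci cut each extended chromosome $[-\frac12,\frac32]$ into intervals. For $j\in\widehat D_i\setminus\{i\}$, declare $i\to j$ if the profile means of $i$ on the two intervals adjoining $t_j$ differ by at least $\gamma$.

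*Cyclic version.* Divide each extended chromosome into $\lfloor n/(C_1\log p)\rfloor$ equal cells of width $w$, where $C_1$ is a large constant. We take $C_0$ large enough that $w\le1/10$.

Let $\bar Z_h$ be the profile mean of gene $i$ in cell $h$. Flag cell $h$ if it has two cells on each side and $|\bar Z_{h+1}-\bar Z_{h-1}|\ge\gamma$. For each flagged cell, choose a point $u$ in cells $h-1,h,h+1$ that minimizes

$$\mathrm{sign}(\bar Z_{h+2}-\bar Z_{h-2})\sum_{U\le u}\Big(Z-\frac{\bar Z_{h-2}+\bar Z_{h+2}}2\Big). \tag{5}$$

Call the resulting points the *marks* of gene $i$.

For a mark $u$ of $i$, give each gene $l$ the cost $\max\{|u-t_l|,\Delta\}$, where $\Delta$ is defined as follows.

- If $l=i$ or $|\hat\theta_i(l)|\ge\kappa^{-2}/2$, then $\Delta=0$.
- Otherwise, $\Delta$ is the least distance between a mark of $l$ and a mark $u'$ of $i$ with $|u'-u|>6w$. It is infinite if there is no such pair.

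Assign the mark to a gene $l$ of least cost, and declare $i\to l$ if $l\ne i$.

Step 1 solves convex quadratic and linear programs. The other steps use averages and comparisons, so the algorithm runs in polynomial time.

## 6 ERROR ANALYSES

Throughout this section the model lies in $\mathcal C$, with $n\ge C_0\log p$ and $N\le p$. In particular, $L\le p$. Events of probability $O(p^{-2})$ add only $O(1)$ to the expected error, and this is absorbed in the stated bounds.

Lemmas 2 and 3 control the first two steps, and Lemma 4 controls the marks. Lemma 2 combines standard arguments of Greenshtein and Ritov (2004) and Cai *et al.* (2011). It needs no eigenvalue condition on the genotypes.

**Lemma 2:** For every placement of the loci, with probability at least $1-p^{-2}$,

$$\max_{i,j}|\widehat V_{ij}-V_{ij}|\le\eta,\qquad \max_i\|\hat\theta_i-\Theta_{\cdot i}\|_1\le\eta.$$

**Proof:** Replacing each locus by its nearest marker gives coefficients $\mathbf a_i$ with $\|\mathbf a_i\|_1\le K$. Since $\mathbb E(x(t)-x(t'))^2\le4|t-t'|$, Minkowski's inequality gives

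$$\mathbb E(\mathbf x\Pi_{\cdot i}-\mathbf m\mathbf a_i)^2\le4K^2/M\le\zeta/2.$$

The vector $(\mathbf y,\mathbf m)$ has at most $(M+1)p$ coordinates, all uniformly sub-Gaussian. By Bernstein's inequality and a union bound, all its empirical second moments are within $\zeta/(6(1+K)^2)$ of their expectations, with the stated probability. On this event, the empirical and population inner products of any two admissible regression residuals differ by at most $\zeta/6$.

A fitted residual has the form $\varepsilon_i+\phi_i$, where $\phi_i$ is a function of the genotype. For a new individual, its second moment is $V_{ii}+\mathbb E\phi_i^2$. Comparison with $\mathbf a_i$ gives $\mathbb E\phi_i^2\le\zeta/2+2\zeta/6$. By Cauchy–Schwarz,

$$|\widehat V_{ij}-V_{ij}|\le\zeta/6+|\mathbb E\phi_i\phi_j|\le\zeta\le\eta.$$

Thus $\Theta_{\cdot i}$ is feasible for the linear program, and $\|\hat\theta_i\|_1\le\|\Theta_{\cdot i}\|_1\le K$. It follows that $\|V\hat\theta_i-\mathbf 1_i\|_\infty\le2K\zeta$, and hence $\|\hat\theta_i-\Theta_{\cdot i}\|_\infty\le2K^2\zeta$. The comparison of $\ell_1$ norms also shows that the error off the support of $\Theta_{\cdot i}$ is at most the error on it. The total is at most $4(d+1)^2K^2\zeta\le\eta$. ∎

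Condition on the positions and on a first half-sample for which the bounds of Lemma 2 hold. By Equation (2), the profile of gene $i$ on a chromosome satisfies

$$Z=g_i(U)+\tilde g_i(U)+\xi,\qquad g_i(u)=\sum_jH_{ij}\,\mathrm{sign}(u-t_j),\qquad|\tilde g_i|\le K\eta\le\omega, \tag{6}$$

where the sum is over the genes of $A_i$ on that chromosome. So $g_i$ is a step function with a jump of size at least $2\gamma$ at each of these loci.

The term $\xi$ collects the Gaussian error and the bounded, mean zero contribution of the other chromosomes. Given all the pairs $(U,\sigma)$ for this chromosome, these terms are centered, uniformly sub-Gaussian and independent across individuals.

Let $\nu(J)$ count the values $U$ in a subinterval $J$ of the extended chromosome. Call $J$ *noisy* for gene $i$ if

$$\Big|\sum_{U\in J}\xi\Big|\ge\omega\,\nu(J).$$

This includes the case $\nu(J)=0$. If $J$ is not noisy and $g_i$ is constant on it, then the profile mean is within $2\omega$ of that constant.

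**Lemma 3:** Fix a gene, a point $t$ and $s>0$. The conditional probability that some interval with endpoint $t$ and length at least $s$ is noisy is at most $Ce^{-cns}$.

**Proof:** Consider one side of $t$, and let $J$ be the adjoining interval of length $s$. If $J$ does not fit in the extended chromosome, this side contributes nothing.

Otherwise, order the values $U$ on this side by distance from $t$. Every interval in question contains the first $r$ of them, for some $r\ge\nu(J)$. Given the values $U$, the probability that one of these intervals is noisy is at most

$$\sum_{r\ge\nu(J)}2e^{-cr}\le Ce^{-c\nu(J)}.$$

Zero crossovers and one crossover each have probability $1/e$. So $\nu(J)$ is binomial, with at least $\lfloor n/2\rfloor$ trials and success probability $s/e$. Taking expectations gives the claim. ∎

**Theorem 4:** On $\mathcal A$, the acyclic version makes at most $Cp/N$ expected errors.

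**Proof:** Let $D_i$ be the ball of radius $d$ about $i$ in the graph $\{|V_{ab}|\ge\tau/3\}$. This graph has degree at most $3K/\tau$. Hence $D_i$ has bounded size, and it does not depend on the positions. Lemmas 1(b) and 2 give $A_i\subseteq\widehat D_i\subseteq D_i$.

For $j\in\widehat D_i\setminus\{i\}$, the function $g_i$ is constant on both intervals adjoining $t_j$. Its jump there has size at least $2\gamma$ if $i\to j$, and is zero otherwise. If neither interval is noisy, the jump is estimated within $4\omega<\gamma$, and the decision is correct.

Both intervals have length at least

$$s=\min\Big\{\tfrac12,\ \min_{k\in D_i\setminus\{j\}}|t_j-t_k|\Big\}.$$

By Lemma 3, the conditional error probability is at most $Ce^{-cns}$. For distinct genes,

$$\mathbb E\,e^{-cn|t_j-t_k|}\le\frac2{cN}. \tag{7}$$

Also $e^{-cn/2}\le1/p\le1/N$ when $C_0$ is large. Each of the $O(p)$ pairs with $j\in D_i$ is therefore decided wrongly with probability at most $C/N$. ∎

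For the cyclic version, there are at most $p^2$ pairs of a gene and a cell, and $nw\ge2C_1\log p$. By Lemma 3, for large $C_1$, no cell is noisy for any gene with probability at least $1-p^{-2}$. We count errors on this event, without conditioning on it.

Call gene $i$ *crowded* if two loci of $A_i$ are within $25w$ of each other. Let $\rho_i$ be the supremum of the lengths of intervals that are noisy for $i$ and have an endpoint at a locus of $A_i$. Given the positions and the first half-sample, Lemma 3 implies

$$\mathbb P(\rho_i\ge s)\le Ce^{-cns}. \tag{8}$$

**Lemma 4:** Suppose no cell is noisy. Then gene $i$ has at most $3(d+1)$ marks, each within $3w$ of a locus of $A_i$. If $i$ is not crowded, every locus of $A_i$ has a mark, and every mark is within $\rho_i$ of its locus.

**Proof:** If cells $h-1,h,h+1$ contain no locus of $A_i$, then $|\bar Z_{h+1}-\bar Z_{h-1}|\le4\omega$, so $h$ is not flagged. This proves the first statement.

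Now let $i$ be uncrowded and let $j\in A_i$. The cell containing $t_j$ is flagged, because $2\gamma-4\omega\ge\gamma$.

Let $h$ be any flagged cell within one cell of it. Then cells $h-2$ and $h+2$ lie on opposite sides of $t_j$, and $g_i$ has no other jump in cells $h-2,\dots,h+2$. So the sign in (5) is the sign of the jump, and the subtracted level is within $2\omega$ of the midpoint of the jump.

Apart from $\xi$, each signed summand in these cells is thus at least $\gamma-3\omega$ to the right of $t_j$, and at most $-(\gamma-3\omega)$ to its left. The value of (5) at the mark $u$ is at most its value at $t_j$. Since $\gamma-3\omega\ge\omega$, the interval between $u$ and $t_j$ must be noisy. Hence $|u-t_j|\le\rho_i$. ∎

**Theorem 5:** If $\sqrt p\le N\le p$, then on $\mathcal C$ the cyclic version makes at most

$$C\Big(\frac{p^2}{N^2}+\frac{p\log p}N\Big)$$

expected errors.

**Proof:** Fix a gene $i$. By Lemma 4, the number of errors among its outgoing edges is bounded. It suffices to bound the probability that there is one.

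With probability at least $1-Cw/L$, no gene of $A_i$ is crowded. Suppose this holds. An error then requires a mark $u$ of $i$, belonging to a locus $t_j$ with $j\in A_i$, to be assigned to a gene $l\ne j$.

We first bound the cost of the correct gene $j$. If $j=i$ or $|\Theta_{ij}|\ge\kappa^{-2}$, then $\Delta=0$, since $\eta<\kappa^{-2}/2$. Otherwise Lemma 1(a) gives a gene in $A_i\cap A_j$ other than $j$. Both $i$ and $j$ have marks at its locus, and that mark of $i$ is more than $19w$ from $u$. In either case, Lemma 4 gives

$$\mathrm{cost}(l)\le\mathrm{cost}(j)\le\min\{\rho_i+\rho_j,\ 6w\}. \tag{9}$$

Consequently,

$$|t_l-t_j|\le\min\{2\rho_i+\rho_j,\ 9w\}. \tag{10}$$

*Case 1: $A_l$ meets $A_i$.* There are at most $(d+1)^2$ such genes $l$. By (10), their total contribution to the probability is at most $Cw/L$.

*Case 2: $A_l$ and $A_i$ are disjoint.* Then $\Theta_{il}=0$, so the cost of $l$ uses a second pair of marks. These belong to loci $t_k$ and $t_{k'}$, with $k\in A_i\setminus\{j\}$ and $k'\in A_l$. By (9) and Lemma 4,

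$$|t_k-t_{k'}|\le12w. \tag{11}$$

If $k'=l$, then (10) and (11) give $|t_j-t_k|\le21w$, and $i$ would be crowded. Hence $j,k,l,k'$ are four distinct genes. For each $l$ there are boundedly many choices of $j,k,k'$. Fix one.

Suppose first that $l$ is crowded. This event has probability at most $Cw/L$ and depends only on the loci of $A_l$. Given those loci, $t_j$ and $t_k$ are independent and uniform. The probability that $l$ is crowded and that (10) and (11) hold is therefore at most $C(w/L)^3$.

Suppose next that $l$ is not crowded. Lemma 4 and (9) then show that both $|t_j-t_l|$ and $|t_k-t_{k'}|$ are at most $2\rho_i+\rho_j+\rho_l$. By (8) and a union bound, this has conditional probability at most

$$C\exp\{-cn(|t_j-t_l|+|t_k-t_{k'}|)\}.$$

The two distances are independent, so (7) bounds the expectation by $C/N^2$.

Summing over $l$, the error probability for gene $i$ is at most

$$C\Big(\frac wL+p\Big(\frac wL\Big)^3+\frac p{N^2}\Big).$$

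We have $w/L\le C(\log p)/N$. Since $N\ge\sqrt p$, it follows that $(w/L)^3\le C/N^2$. Summing over $i$ completes the proof. ∎

## 7 DISCUSSION

The identification results of Logsdon and Mezey hold for cyclic and acyclic networks alike. Under linkage, the two classes need very different amounts of data. Acyclic errors arise when two genes that are close in the co-expression graph are also close on the genome. With feedback, two unrelated loops can be confused whenever both pairs of loci are close. There are of order $p$ opportunities for the first event, each of probability about $1/N$. There are of order $p^2$ for the second, each of probability about $1/N^2$.

The extra cost of feedback comes from weak partial correlations. Suppose every edge satisfies $|\Theta_{ij}|\ge\varphi$ for a fixed $\varphi>0$. Take $\eta<\varphi/2$ and $\widehat D_i=\{i\}\cup\{j:|\hat\theta_i(j)|\ge\varphi/2\}$. The proof of Theorem 4 then gives $O(p/N)$ errors for cyclic networks too, with constants depending on $\varphi$. Theorem 3 shows that drawing effects from a continuous distribution does not secure this rate.

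The results have several limits.

- Random placement matters. If each interacting pair in the first example is put within a single bin, even acyclic networks incur order $p$ errors.
- The upper bounds exclude hubs and arbitrarily weak effects, and the algorithm uses $d$ and $\kappa$. We have not optimized its constants or tested it on data.
- For $p/\log p<N\le p$, the cyclic bounds differ by a factor of at most order $\log p$. We have not closed this gap.

## 8 CONCLUSION

For bounded-degree, well-conditioned networks with detectable effects, uncorrelated errors and randomly placed genes, almost all edges can be recovered without independent perturbations. A logarithmic number of individuals suffices for acyclic networks, even on a single chromosome. For cyclic networks with $n\ge C_0\log p$ and $N\le p$, it is necessary and sufficient in the worst case that the number of sampled crossovers grow faster than $\sqrt p$.
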